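# INEXACT NEWTON METHODS WITH MONOTONE SUBPROBLEMS: SUPERLINEAR CONVERGENCE FROM POSITIVITY ON A SUBSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the generalized equation
$$f(x)+DG(x)^*N_K(G(x))\ni 0,$$
where $f$ is $C^1$, $G$ is $C^2$ and $K$ is any closed convex set in a separable Hilbert space, we construct an inexact Newton method whose subproblems are all strongly monotone. We assume that a solution has one multiplier at which the linearization is positive on the largest subspace in the critical cone and, in infinite dimensions, has the Legendre property. Started near this pair with a small parameter, the method is surely executable and uses a bounded number of subproblems per iteration. Every sequence it generates either stops at the solution or converges to it r-superlinearly. No metric regularity or subregularity, constraint qualification, strict complementarity or uniqueness of the multiplier is needed. In the other direction, suppose that a $C^1$ vector field on $\mathbb R^n$ is nonzero at a point and that its derivative there is negative in some direction orthogonal to the field. We show that no deterministic method which accesses $K$ through strictly monotone subproblems then converges faster than linearly for all $K$, even at strongly regular solutions. The convergence theorem is applied to semidefinite programs, copositive programs and state-constrained optimal control.

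**Key Words.** Inexact Newton method, generalized equations, variational inequality, sequential quadratic programming, state constraints, lower complexity bound.

**AMS Subject Classification.** 49J53, 49M15, 65J15, 90C31, 90C55.

## 1 Introduction

This paper concerns the inclusion

$$(1)\qquad f(x)+DG(x)^*N_K(G(x))\ni 0,$$

where $f:X\to X$ and $G:X\to Y$ are functions and $N_K$ is the normal cone mapping of a nonempty closed convex set $K\subset Y$. When $G$ is the identity, (1) is a variational inequality. When $f=\nabla J$, it is the first-order condition for minimizing $J$ subject to $G(x)\in K$.

We take $X$ and $Y$ to be real Hilbert spaces, with $Y$ separable, and fix a solution $\bar x$ near which $f$ is $C^1$ and $G$ is $C^2$. Put
$$\Phi(x,y)=f(x)+DG(x)^*y,\qquad H(x,y)=D_x\Phi(x,y).$$
With the multiplier $y$ as a second unknown, (1) becomes the generalized equation

$$(2)\qquad (\Phi(x,y),-G(x))+\{0\}\times N_K^{-1}(y)\ni(0,0).$$

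Write $H_k=H(x_k,y_k)$, $A_k=DG(x_k)$ and $d_k=x_{k+1}-x_k$. The inexact Newton method of Dontchev and Rockafellar [10], applied to (2), is

$$(3)\qquad \Big(\{f(x_k)+H_kd_k+A_k^*y_{k+1}\}\times\big(N_K^{-1}(y_{k+1})-G(x_k)-A_kd_k\big)\Big)\cap R_k\neq\emptyset .$$

The set $R_k$ represents the inexactness and may depend on both the old and the new iterate. For $R_k=\{0\}$ and $f=\nabla J$, this is sequential quadratic programming (SQP).

The paper [10] asks whether such a method is *surely executable*, meaning that a next iterate always exists, and whether all its sequences converge. Executability is derived there from metric regularity, and convergence of the sequences that remain near the solution from strong metric subregularity. In both cases $R_k$ must depend on the new iterate with a small Lipschitz-type modulus, so that regularity survives. The authors close by naming semidefinite programming, copositive programming, optimal control and PDE-constrained optimization as areas to be explored.

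Two obstacles arise in these areas. First, regularity of (2) is a severe requirement. Strong subregularity, for example, forces the multiplier to be unique, which can fail when state and control constraints are active together. Second, the Newton subproblem is in general nonmonotone, even at a regular solution. It may have remote solutions, and finding the right one is itself a nonconvex task.

We remove both obstacles by letting $R_k$ depend on the new iterate with a *large* modulus, chosen to make the subproblem strongly monotone. The difficulty is to do this while keeping $R_k$ negligible at the unknown solution, for a set $K$ that has no active constraints or smooth faces to identify.

To state the hypotheses, put $\bar z=G(\bar x)$, $A=DG(\bar x)$ and $N=N_K(\bar z)$, and let
$$\Lambda=\{y\in N\mid \Phi(\bar x,y)=0\},\qquad L=\{h\in X\mid\langle v,Ah\rangle=0\ \text{ for all } v\in N\}.$$
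We suppose that for some $\bar y\in\Lambda$ the operator $\bar H=H(\bar x,\bar y)$ satisfies:

**(A1)** $\langle\bar Hh,h\rangle>0$ for every nonzero $h\in L$;

**(A2)** $\liminf_i\langle\bar Hh_i,h_i\rangle>0$ for every sequence of unit vectors $h_i$ converging weakly to $0$.

The subspace $L$ is the largest one contained in the critical cone $\{h\mid Ah\in T_K(\bar z),\ \langle f(\bar x),h\rangle=0\}$. Thus (A1) is weaker than the classical second-order sufficient condition, which asks for positivity on that whole cone. It does not even make $\bar x$ an isolated solution. Condition (A2) is the Legendre property. It is void in finite dimensions, and it holds when $\bar H$ is the sum of a coercive and a compact operator.

Theorem 3.2 shows that under (A1) and (A2) our method, started near $(\bar x,\bar y)$ with a small parameter, is surely executable and converges r-superlinearly to $\bar x$. Its multipliers converge in norm. This holds for every sequence it generates, with no requirement that the iterates be selected in a neighborhood. An iteration consists of a bounded number of projections on $K$ and two strongly monotone subproblems, which are strongly convex programs when $f=\nabla J$. In finite dimensions, with $K$ semialgebraic and $Df$, $D^2G$ Lipschitz continuous, the r-order exceeds one (Theorem 3.3).

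Condition (A1) has no term for the curvature of $K$. Theorem 4.1 shows that, for general sets, curvature cannot compensate for a negative direction in $L$. In that case no deterministic method based on strictly monotone subproblems is superlinear for all $K$, even under strong metric regularity. This turns an example of Diehl, Jarre and Vogelbusch [9], which concerns SQP with convex conic subproblems, into a lower bound for all such methods.

The closest earlier convergence results are the following. For nonlinear programming, Bonnans [4] proved superlinear convergence of SQP under second-order sufficiency and uniqueness of the multiplier. Mohammadi, Mordukhovich and Sarabi [20] extended this to parabolically regular sets in finite dimensions, assuming in addition that the multiplier mapping is calm. Stabilized SQP, introduced by Wright [23], needs no constraint qualification for polyhedral constraints [13]. Hang and Sarabi [15] carried this over to piecewise linear-quadratic problems and asked how nonpolyhedral problems could be handled. For semidefinite programs, [12] and [2] use a second-order condition on a subspace together with a weakened strict Robinson condition.

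In infinite dimensions, Yamakawa [25] assumes the strict Robinson condition, Uihlein and Wollner [22] a finitely generated cone and a Fredholm derivative, and Casas and Mateos [7] strict complementarity. Alt and Malanowski [1] treat first-order state constraints under regularity assumptions. Several of the cited results give quadratic rates or admit curvature terms, so they are not contained in ours.

Our construction uses several known ideas. Treating active constraints as equations is familiar in degenerate nonlinear programming [16, 24], and linearizations from nearby points are used similarly in nonsmooth minimization [17, 19]. That nearby supporting hyperplanes almost pass through the solution is a form of the semismoothness of convex functions [18]. We regularize the multiplier around a fixed center, as in the quadratic penalty method [14], and prove its convergence by an argument going back to Browder [5]. For the use of a proximal step as an error estimate, see [11].

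Section 2 contains two lemmas on supporting hyperplanes. Section 3 describes the method and proves its convergence. Section 4 gives the lower bound, and Section 5 presents applications.

## 2 Background on supporting hyperplanes

We write $\mathbb B_r(x)$ for a closed ball and $P_S$ for the projection on a closed convex set $S$. Both $P_S$ and $I-P_S$ are monotone and nonexpansive, and $z-P_S(z)\in N_S(P_S(z))$. The tangent cone $T=T_K(\bar z)$ is polar to $N$, so $I-P_T=P_N$.

The first lemma says that projections taken near $\bar z$ produce approximate normals at $\bar z$, with hyperplanes that nearly pass through $\bar z$. Its first assertion is due to Zarantonello [26].

**Lemma 2.1** (nearby supporting hyperplanes). *Let $\|a\|\le1$. Then*
$$\beta_a(r):=\|r^{-1}(I-P_K)(\bar z+ra)-P_N(a)\|\to0\quad\text{as } r\searrow0 .$$
*If $\|z-\bar z\|\le tr$, $p=P_K(z+ra)$ and $v=(z+ra-p)/r$, then*
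$$\|v-P_N(a)\|\le t+\beta_a(r),\qquad 0\le\langle v,p-\bar z\rangle\le r(1+t)(t+\beta_a(r)).$$

**Proof.** The sets $K_r=(K-\bar z)/r$ increase as $r\searrow0$, and their union is dense in $T$. Since $P_{K_r}(a)\in T$,
$$\|P_{K_r}(a)-P_T(a)\|^2\le d(a,K_r)^2-d(a,T)^2\to0 .$$
Because $r^{-1}(I-P_K)(\bar z+ra)=a-P_{K_r}(a)$, this proves the first assertion. The bound on $\|v-P_N(a)\|$ follows since $I-P_K$ is nonexpansive. Finally, $v\in N_K(p)$ and $P_N(a)\in N_K(\bar z)$ give
$$0\le\langle v,p-\bar z\rangle\le\langle v-P_N(a),p-\bar z\rangle,$$
and $\|p-\bar z\|\le r(1+t)$. $\square$

From now on we fix a sequence $a_1,a_2,\dots$ that is dense in the unit ball of $Y$, and set $\bar v_j=P_N(a_j)$. The next lemma is a variant of the Finsler–Debreu lemma [8].

**Lemma 2.2** (finitely many normals suffice). *Under* (A1) *and* (A2) *there is a positive integer $\bar m$ such that*

$$(4)\qquad \langle\bar Hh,h\rangle+\bar m\sum_{j\le\bar m}\langle\bar v_j,Ah\rangle^2\ge\frac2{\bar m}\|h\|^2\quad\text{for all } h\in X.$$

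**Proof.** Otherwise, for each $m$ there is a unit vector $h_m$ violating (4) with $m$ in place of $\bar m$. Pass to a subsequence converging weakly to some $h$. For $m\ge j$ we have $\langle\bar v_j,Ah_m\rangle^2\le(\|\bar H\|+2)/m$, so $\langle\bar v_j,Ah\rangle=0$ for every $j$. The $\bar v_j$ are dense in $N\cap\mathbb B_1(0)$, hence $h\in L$. Moreover,
$$2/m>\langle\bar Hh_m,h_m\rangle=\langle\bar Hh,h\rangle+\langle\bar H(h_m-h),h_m-h\rangle+o(1).$$
By (A2) and scaling, the second term on the right has nonnegative lower limit. Thus $\langle\bar Hh,h\rangle\le0$, and (A1) gives $h=0$. But then the $h_m$ contradict (A2). $\square$

Below, $C$ denotes constants that depend only on $f$, $G$, $K$, $\bar x$, $\bar y$ and the $a_j$. Its value may change from line to line. For $x$ near $\bar x$, define $q(x)=G(x)-DG(x)(x-\bar x)-\bar z$. Then

$$(5)\qquad \|q(x)\|\le C\|x-\bar x\|^2,\qquad\|DG(x)-A\|\le C\|x-\bar x\|.$$

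Choose a nondecreasing function $\omega$, with $\sqrt r\le\omega(r)\le1$ for small $r$ and $\omega(r)\to0$ as $r\searrow0$, such that

$$(6)\qquad \max_{j\le\bar m}\beta_{a_j}(r)\le\omega(r),\qquad \|H(x,y)-H(\bar x,y')\|\le\omega(r)+C\|y-y'\|$$

whenever $r$ is small, $x\in\mathbb B_r(\bar x)$ and $y,y'\in\mathbb B_1(\bar y)$.

## 3 Convergence of the inexact Newton method

The method has one parameter $\delta>0$. Along with $(x_k,y_k)$ it updates a radius $r_k$, starting from $r_0=\delta$. Iteration $k$ has three steps.

**Step 1** (supporting hyperplanes). For $j=1,2,\dots$ compute
$$p_{kj}=P_K(G(x_k)+r_ka_j),\qquad v_{kj}=\frac{G(x_k)+r_ka_j-p_{kj}}{r_k},\qquad \ell_{kj}(z)=\langle v_{kj},z-p_{kj}\rangle .$$
Stop at the first index $m=m_k$ for which

$$(7)\qquad \langle H_kh,h\rangle+m\sum_{j\le m}\langle v_{kj},A_kh\rangle^2\ge\frac1m\|h\|^2\quad\text{for all } h\in X.$$

**Step 2** (Newton step). Put
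$$\zeta_k(d)=G(x_k)+A_kd,\qquad \lambda_k(d)=r_k^{-2}(I-P_K)(\zeta_k(d)+r_k^2y_0),$$

$$(8)\qquad \Psi_k(d)=f(x_k)+H_kd+A_k^*\Big(\lambda_k(d)+m_k\sum_{j\le m_k}\ell_{kj}(\zeta_k(d))\,v_{kj}\Big).$$

Take any $d_k$ with $\|\Psi_k(d_k)\|\le r_k^2$, and set $x_{k+1}=x_k+d_k$ and $y_{k+1}=\lambda_k(d_k)$.

**Step 3** (new radius). Let $(s_k,w_k)$ solve

$$(9)\qquad \begin{aligned}&\text{minimize }\ \langle f(x_{k+1}),s\rangle-\langle y_0,w\rangle+\delta\|w\|+\tfrac12\|s\|^2+\tfrac12\|w\|^2\\&\text{subject to }\ G(x_{k+1})+A_{k+1}s+w\in K,\end{aligned}$$

and set
$$\Delta_k=\|s_k\|+\|w_k\|+\sum_{j\le m_k}|\ell_{kj}(G(x_{k+1}))|,\qquad r_{k+1}=r_k^{2/3}\Delta_k^{1/3}.$$
The method terminates if $\Delta_k=0$.

Let $B_kh=H_kh+m_k\sum_{j\le m_k}\langle v_{kj},A_kh\rangle A_k^*v_{kj}$. The mapping $\Psi_k$ is the sum of a constant, the operator $B_k$, and the monotone Lipschitz mapping $A_k^*\lambda_k$. By (7) it is strongly monotone, so it has exactly one zero. Problem (9) is feasible and strongly convex, so it has exactly one solution.

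When $f=\nabla J$, the zero of $\Psi_k$ is obtained from the strongly convex quadratic program

$$(10)\qquad \begin{aligned}&\text{minimize }\ \langle f(x_k),d\rangle+\tfrac12\langle H_kd,d\rangle+\frac{m_k}2\sum_{j\le m_k}\ell_{kj}(\zeta_k(d))^2-\langle y_0,w\rangle+\frac{\|w\|^2}{2r_k^2}\\&\text{subject to }\ \zeta_k(d)+w\in K.\end{aligned}$$

The definition of $\lambda_k$ gives

$$(11)\qquad y_{k+1}\in N_K(z_k),\qquad z_k:=\zeta_k(d_k)+r_k^2(y_0-y_{k+1}).$$

Step 2 is therefore the iteration (3) with
$$R_k=\Big(\mathbb B_{r_k^2}(0)-m_k\sum_{j\le m_k}\ell_{kj}(\zeta_k(d_k))A_k^*v_{kj}\Big)\times\{r_k^2(y_0-y_{k+1})\}.$$

For the analysis, let $\hat y=P_\Lambda(y_0)$ and
$$\mu_k=\max\Big\{\frac{\|x_k-\bar x\|}{r_k},\ \|y_k-\hat y\|\Big\},\qquad \xi_k=\frac{\|x_{k+1}-\bar x\|}{r_k},$$
$$\pi_k=\max\{0,\langle y_{k+1}-\hat y,\,y_0-\hat y\rangle\},\qquad \varepsilon_k=\omega(r_k)+\min\{\delta,\sqrt{\pi_k}\}.$$
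If $\|y_0-\bar y\|\le\delta$, then $\|y_0-\hat y\|\le\delta$ and $\|\hat y-\bar y\|\le\delta$.

**Lemma 3.1** (one iteration). *Suppose that* (A1) *and* (A2) *hold. There exist positive $\kappa_1$ and $\delta_1$ such that, if $\delta\le\delta_1$, $\|y_0-\bar y\|\le\delta$, $0<r_k\le\delta$ and $\mu_k\le\kappa_1$, then:*

(i) *Step 1 ends with $m_k\le\bar m$;*

(ii) *every $d_k$ allowed in Step 2 gives $\xi_k\le1$ and $\xi_k+\|y_{k+1}-\hat y\|\le C(\mu_k^2+\varepsilon_k)$;*

(iii) *$\|x_{k+1}-\bar x\|\le C\Delta_k$ and $\Delta_k\le Cr_k(\mu_k+\varepsilon_k)$.*

We take $\kappa_1,\delta_1\le1/2$ and decrease them finitely many times in the proof. The index $k$ is dropped from $r,\mu,\xi,\pi,m,\Delta,v_{kj},\ell_{kj}$.

**Proof of (i).** Put $g_j=-\ell_j(\bar z)$. Since $\|G(x_k)-\bar z\|\le C\mu r$, Lemma 2.1 and (6) give

$$(12)\qquad \|v_j-\bar v_j\|\le C(\mu+\omega(r)),\qquad 0\le g_j\le Cr(\mu+\omega(r))\qquad (j\le\bar m).$$

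From (5) and (6),

$$(13)\qquad \|H_k-\bar H\|+\|A_k-A\|\le C(\mu+\omega(\delta)).$$

For $m=\bar m$, the left sides of (7) and (4) thus differ by at most $C(\kappa_1+\omega(\delta_1))\|h\|^2$. This is at most $\|h\|^2/\bar m$ when $\kappa_1$ and $\delta_1$ are small, which proves (i). In particular,

$$(14)\qquad \langle B_kh,h\rangle\ge\|h\|^2/\bar m\quad\text{for all } h\in X.$$

**Proof of (ii).** Write $e=x_{k+1}-\bar x$, $q=q(x_k)$ and $\nu=\mu^2+\omega(r)$. Then
$$\zeta_k(d_k)=\bar z+A_ke+q,\qquad \|q\|\le C\mu^2r^2 .$$
Since $\Phi(\bar x,\hat y)=0$, the mean value theorem and (6) show that the vector $b_0=\Phi(x_k,\hat y)-H_k(x_k-\bar x)$ satisfies
$$\|b_0\|\le(2\omega(r)+C\mu)\mu r\le Cr\nu .$$

The gaps $g_j$ are too large to be treated as errors. They are nonnegative, however, and so they can be absorbed in a normal vector at $\bar z$:
$$\tilde y=\hat y+m\sum_{j\le m}g_j\bar v_j\in N,\qquad\|\tilde y-\hat y\|\le Cr .$$
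Put $u=y_{k+1}-\tilde y$. Substituting the identities
$$f(x_k)+H_kd_k=H_ke+b_0-A_k^*\hat y,\qquad \ell_j(\zeta_k(d_k))=\langle v_j,A_ke+q\rangle-g_j$$
in (8), we obtain

$$(15)\qquad B_ke+A_k^*u=b,$$

where
$$b=\Psi_k(d_k)-b_0+m\sum_{j\le m}A_k^*\big(g_j(v_j-\bar v_j)-\langle v_j,q\rangle v_j\big).$$
By (12), $\|b\|\le Cr\nu$.

Monotonicity of $N_K$, applied to (11) and to $\tilde y\in N_K(\bar z)$, gives
$$\langle u,\ A_ke+q+r^2(y_0-y_{k+1})\rangle\ge0 .$$
Here $y_0-y_{k+1}=(y_0-\hat y)+(\hat y-\tilde y)-u$. Taking the inner product of (15) with $e$, we get
$$\langle B_ke,e\rangle+r^2\|u\|^2\le\langle b,e\rangle+\langle u,\,q+r^2(\hat y-\tilde y)\rangle+r^2\langle u,y_0-\hat y\rangle .$$
Now $\langle u,y_0-\hat y\rangle\le\pi+Cr$ and $r\le\omega(r)^2\le\nu^2$. Dividing by $r^2$ and using (14), we find
$$\xi^2/\bar m+\|u\|^2\le C\nu(\xi+\|u\|)+C\nu^2+\pi .$$
Hence
$$\xi+\|y_{k+1}-\hat y\|\le C(\nu+\sqrt\pi).$$
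Since $\pi\le\delta\|y_{k+1}-\hat y\|$, Young's inequality shows that the left side is also at most $C(\nu+\delta)$. These two bounds give the estimate in (ii). As $\varepsilon_k\le2\omega(\delta)$, we have $\xi\le1$ when $\kappa_1$ and $\delta_1$ are small.

**Proof of (iii).** By (ii), $\|e\|\le\delta$. Write $(s,w)=(s_k,w_k)$ and
$$z=G(x_{k+1})+A_{k+1}s+w=\bar z+A_{k+1}(e+s)+q(x_{k+1})+w .$$
The linear part of the constraint in (9) is surjective. There are therefore $\lambda\in N_K(z)$ and $w^*\in\mathbb B_1(0)$, with $\langle w^*,w\rangle=\|w\|$, such that
$$f(x_{k+1})+s+A_{k+1}^*\lambda=0,\qquad \lambda=y_0-w-\delta w^* .$$
Because $\|y_0-\bar y\|\le\delta$, we have $\langle\lambda-\bar y,w\rangle\le-\|w\|^2$ and $\|\lambda-\bar y\|\le2\delta+\|w\|$. The inequality $\langle\lambda-\bar y,z-\bar z\rangle\ge0$ then yields
$$\langle s+\Phi(x_{k+1},\bar y),\,e+s\rangle+\|w\|^2\le C(\delta+\|w\|)\|e\|^2 .$$
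Since $\|\Phi(x_{k+1},\bar y)-\bar He\|\le\omega(\delta)\|e\|$, it follows that

$$(16)\qquad \langle\bar He,e\rangle+\|s\|^2+\|w\|^2\le C(\|s\|+\|w\|)\|e\|+C\omega(\delta)\|e\|^2 .$$

In particular, $\|s\|+\|w\|\le C\|e\|$.

Let $\gamma=G(x_{k+1})-\bar z$. Then $\|\gamma\|\le C\|e\|$, $\|\gamma-A_ke\|\le C\delta\|e\|$ and
$$\ell_j(G(x_{k+1}))=\langle v_j,\gamma\rangle-g_j .$$
With (12) and (ii), this gives $\Delta\le Cr(\xi+\mu+\omega(r))\le Cr(\mu+\varepsilon_k)$.

It remains to bound $\|e\|$ by $\Delta$. From $g_j\ge0$ we get $\langle v_j,\gamma\rangle\ge-\Delta$. From $\bar v_j\in N$ and $z\in K$ we get
$$\langle\bar v_j,\gamma\rangle\le-\langle\bar v_j,A_{k+1}s+w\rangle\le C\Delta .$$
By (12), these two one-sided bounds combine into
$$|\langle v_j,A_ke\rangle|\le C\Delta+C(\mu+\omega(\delta))\|e\|\qquad(j\le m).$$
Using this with (13), (14) and (16), we obtain
$$\|e\|^2/\bar m\le\langle B_ke,e\rangle\le C\Delta\|e\|+C\Delta^2+C(\mu+\omega(\delta))\|e\|^2 .$$
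For small $\kappa_1$ and $\delta_1$ the last term can be absorbed on the left, and $\|e\|\le C\Delta$ follows. $\square$

We can now prove the main result.

**Theorem 3.2** (convergence under positivity on a subspace). *Suppose that* (A1) *and* (A2) *hold for some $\bar y\in\Lambda$. Then there exist positive $\kappa$ and $\bar\delta$ such that, whenever*
$$0<\delta\le\bar\delta,\qquad\|x_0-\bar x\|\le\kappa\delta,\qquad\|y_0-\bar y\|\le\delta,$$
*the method is surely executable, with $m_k\le\bar m$ for all $k$. Every sequence it generates either terminates at $\bar x$ or satisfies*

$$(17)\qquad \frac{r_{k+1}}{r_k}\to0,\qquad\frac{\|x_k-\bar x\|}{r_k}\to0,\qquad\|y_k-P_\Lambda(y_0)\|\to0 .$$

*In the latter case $\|x_k-\bar x\|^{1/k}\to0$, that is, $x_k\to\bar x$ r-superlinearly.*

**Proof.** Suppose that Lemma 3.1 applies at iteration $k$. If $\Delta_k=0$, then $x_{k+1}=\bar x$ by (iii). Otherwise, (iii) gives
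$$\frac{\|x_{k+1}-\bar x\|}{r_{k+1}}=\xi_k^{2/3}\Big(\frac{\|x_{k+1}-\bar x\|}{\Delta_k}\Big)^{1/3}\le C\xi_k^{2/3}.$$
By (ii) and (iii), there is thus a constant $C_0$ such that

$$(18)\qquad \mu_{k+1}\le C_0(\mu_k^2+\varepsilon_k)^{2/3},\qquad r_{k+1}\le C_0\,r_k(\mu_k+\varepsilon_k)^{1/3}.$$

Choose $\kappa\le\kappa_1$ with $C_0(4\kappa)^{1/3}\le1/2$, and then $\bar\delta\le\delta_1$ with $2\omega(\bar\delta)\le\kappa^2$. The assumptions on the starting point give $\mu_0\le\kappa$. If $\mu_k\le\kappa$ and $r_k\le\delta$, then $\varepsilon_k\le\kappa^2$, and (18) gives $\mu_{k+1}\le\kappa$ and $r_{k+1}\le r_k/2$. By induction, Lemma 3.1 applies at every iteration, which proves executability.

Suppose that the method does not terminate. Then $r_k\to0$ and the $y_k$ are bounded. The quantities $x_k-\bar x$, $d_k$ and $\ell_{kj}(\zeta_k(d_k))$ are all $O(r_k)$, so (8) and (11) imply

$$(19)\qquad \|f(\bar x)+A^*y_{k+1}\|\le Cr_k,\qquad y_{k+1}\in N_K(z_k),\qquad\|z_k-\bar z\|\le Cr_k .$$

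Hence every weak cluster point $y$ of $\{y_k\}$ belongs to $\Lambda$. Such a point satisfies $\langle y-\hat y,y_0-\hat y\rangle\le0$, because $\hat y=P_\Lambda(y_0)$. It follows that $\pi_k\to0$, and therefore $\varepsilon_k\to0$.

Let $\mu^*=\limsup_k\mu_k\le\kappa$. The first inequality in (18) gives $\mu^*\le C_0(\mu^*)^{4/3}\le\mu^*/2$, so $\mu^*=0$. The second inequality then gives $r_{k+1}/r_k\to0$. This proves (17). $\square$

For a general set $K$ we claim no order of convergence. For semialgebraic sets an order greater than one follows.

**Theorem 3.3** (semialgebraic sets). *In the setting of Theorem 3.2, let $X$ and $Y$ be finite-dimensional, let $K$ be semialgebraic, and let $Df$ and $D^2G$ be Lipschitz continuous near $\bar x$. Then for each infinite sequence generated by the method there is $p>1$ such that*
$$\max\{\|x_k-\bar x\|,\ \|y_k-\hat y\|\}\le2^{-p^k}\quad\text{for all large } k.$$

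**Proof.** A semialgebraic function of $r>0$ that tends to zero as $r\searrow0$ is $O(r^\gamma)$ for some $\gamma>0$; see [3, Section 2.6]. This applies to each $\beta_{a_j}$, so $\omega$ can be chosen of this order. It applies also to
$$\Theta(r)=\sup\big\{\langle y-\hat y,y_0-\hat y\rangle\ \big|\ y\in\mathbb B_1(\hat y)\cap N_K(z),\ \|z-\bar z\|\le r,\ \|f(\bar x)+A^*y\|\le r\big\}.$$
Indeed, $\Theta$ is nonnegative and tends to zero by the cluster point argument above. By (19), $\pi_k\le\Theta(Cr_k)$.

There is thus $\gamma\in(0,1)$ with $\varepsilon_k\le r_k^{2\gamma}$ for large $k$. Put $\sigma_k=\max\{\mu_k,r_k^\gamma\}$. Then $\sigma_k\to0$, and (18) gives $\sigma_{k+1}\le C\sigma_k^{1+\gamma/3}$ for large $k$. Both errors are at most $\sigma_k$, so any $p\in(1,1+\gamma/3)$ will do. $\square$

The case $X=Y=\mathbb R$, $G(x)=x$, $K=\mathbb R_+$, $\bar x=0$ already shows how these results differ from those based on regularity. Here $L=\{0\}$, so (A1) holds for every $f$.

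For $f(x)=x^2-x$, the mapping $f+N_K$ is strongly subregular. But the linearization of $f$ at a point $u$ with $0<|u|<1/2$ is $-u^2-(1-2u)x$, which is negative on $K$, so the exact Newton method cannot take a single step. For $f(x)=e^{-1/x^2}$ with $f(0)=0$, there is no subregularity of any Hölder order. For $f=0$, the solution is not isolated. Theorems 3.2 and 3.3 cover all three cases.

## 4 A lower bound for methods with monotone subproblems

In this section $X=Y=\mathbb R^n$ and $G$ is the identity, so the problem is the variational inequality $f(x)+N_K(x)\ni0$.

**Definition** (monotone query). *A monotone query is a set $\Gamma\subset\mathbb R^n\times\mathbb R^n$ that meets $\operatorname{gph}N_K$ for every nonempty compact convex set $K$ and satisfies*

$$(20)\qquad \langle v-v',z-z'\rangle<0\quad\text{whenever }(z,v),(z',v')\in\Gamma\text{ and } z\ne z'.$$

*An answer for $K$ is a pair in $\Gamma\cap\operatorname{gph}N_K$. A method with monotone subproblems is a deterministic rule that, in round $k=1,2,\dots$, makes one query and then names a point $x_k$. It may use complete knowledge of $f$, but learns about $K$ only from the answers.*

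Taking $\Gamma=\operatorname{gph}(-F)$, with $F$ continuous and strictly monotone, amounts to solving $F(z)+N_K(z)\ni0$. This includes projections and strongly convex quadratic programs over $K$.

Step 2, solved exactly, and Step 3 are also monotone queries. In each case let $\Gamma$ consist of the pairs (constraint value, multiplier) that satisfy all conditions of the subproblem except the normal cone inclusion. The product in (20) is then
$$-\langle B_k(d-d'),d-d'\rangle-r_k^2\|v-v'\|^2$$
in Step 2, and is at most $-\|s-s'\|^2-\|w-w'\|^2$ in Step 3.

The following proof uses a resisting oracle in the manner of Nemirovski and Yudin [21].

**Theorem 4.1** (a negative direction prevents superlinear convergence). *Let $f$ be $C^1$ near $x^\circ$, with $f(x^\circ)\neq0$. Suppose that $\langle Df(x^\circ)h,h\rangle<0$ for some $h\perp f(x^\circ)$. Then there is $\theta\in(0,1)$ with the following property. For every sufficiently small $\rho_0>0$ and every method with monotone subproblems, there are a compact convex set $K$ and answers for $K$ such that:*

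(i) *$f+N_K$ has exactly one zero $\bar x$, this zero lies in $\mathbb B_{\rho_0}(x^\circ)$, and $f+N_K$ is strongly metrically regular at $\bar x$ for $0$;*

(ii) *$\|x_k-\bar x\|\ge\theta^{2k}\rho_0$ for all $k\ge1$.*

**Proof.** For $c$ near $x^\circ$, let $h_c$ be the normalized projection of $h$ on $f(c)^\perp$. Choose positive $R$, $\alpha$ and $b$ such that, on $U=\mathbb B_{2R}(x^\circ)$,
$$f(x)\ne0,\qquad\|Df(x)\|\le b,\qquad\langle Df(x)h_c,h_c\rangle\le-\alpha\qquad(x,c\in U).$$
Fix $M\ge\max\{8b,\ 4\max_U\|f\|/R\}$ and put
$$q_c(x)=-\langle f(c),x-c\rangle+\tfrac M2\|x-c\|^2 .$$
Call a triple $(\varphi,c,\rho)$ *admissible* if $\mathbb B_\rho(c)\subset\mathbb B_R(x^\circ)$, the function $\varphi$ is smooth with $\frac M2I\le\nabla^2\varphi\le2MI$ on $\mathbb R^n$, and $\varphi=q_c$ on $\mathbb B_\rho(c)$. Such a $\varphi$ takes negative values. Every point $x$ of $K_\varphi=\{\varphi\le0\}$ satisfies

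$$(21)\qquad \langle f(c),x-c\rangle\ge\tfrac M4\|x-c\|^2,$$

so $K_\varphi$ is a compact convex subset of $U$.

*Splitting a triple.* Fix a smooth function $\chi$ that equals $1$ on $\mathbb B_{1/2}(0)$ and has support in the open unit ball. For $s\in(0,1/4]$ put
$$\tau=s\rho,\qquad c_\pm=c\pm\tau h_c,\qquad \varphi_\pm(x)=\varphi(x)+\chi\Big(\frac{x-c}\rho\Big)\big(q_{c_\pm}(x)-q_c(x)\big).$$
The function $q_{c_\pm}-q_c$ is affine, and its gradient has norm at most $2M\tau$. Since $h_c\perp f(c)$, its value at $c$ is at most $M\tau^2$ in modulus. The Hessian of the added term therefore has norm at most $C_\chi Ms$, where $C_\chi$ depends only on $\chi$.

Fix $s$ with $C_\chi s\le1/2$, and set $\theta=\alpha s/(5M)\le s/40$. Since $\nabla^2\varphi=MI$ on $\mathbb B_\rho(c)$, both triples $(\varphi_\pm,c_\pm,\theta\rho)$ are admissible. Their balls are disjoint and lie in $\mathbb B_{\rho/2}(c)$, and $\varphi_\pm=\varphi$ outside $\mathbb B_\rho(c)$.

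*No query locates both alternatives.* Let $(z_\pm,v_\pm)$ be answers to the same query for the sets $K_{\varphi_\pm}$. We claim that at least one of the vectors $e_\pm=z_\pm-c_\pm$ has norm greater than $\sigma=\theta\rho$.

Suppose not. Then $z_+\ne z_-$. If $v_+\neq0$, then $q_{c_+}(z_+)=0$ and $v_+$ is a positive multiple of $-f(c_+)+Me_+$. We have
$$-\langle f(c_+),c_+-c_-\rangle=-2\tau\int_0^\tau\langle Df(c+th_c)h_c,h_c\rangle\,dt\ge2\alpha\tau^2 .$$
Also $\langle f(c_+),e_+\rangle=\frac M2\|e_+\|^2$. From $q_{c_-}(z_-)\le0$ we get $\langle f(c_-),e_-\rangle\ge0$, and hence $\langle f(c_+),e_-\rangle\ge-2b\tau\sigma$. Therefore
$$\begin{aligned}\langle-f(c_+)+Me_+,\ z_+-z_-\rangle&\ge2\alpha\tau^2-\tfrac M2\sigma^2-2b\tau\sigma-2M\sigma(\tau+\sigma)\\&\ge2\alpha\tau^2-5M\tau\sigma=\alpha\tau^2 .\end{aligned}$$
Thus $\langle v_+,z_+-z_-\rangle\ge0$, whether or not $v_+=0$. In the same way $\langle v_-,z_--z_+\rangle\ge0$. The sum of these inequalities contradicts (20), and the claim is proved.

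*Construction of $K$.* Begin with the triple $(q_{x^\circ},x^\circ,\rho_0)$, where $\rho_0\le R$. In round $k$, split the current triple twice.

At the first splitting, keep an alternative whose answer $(z,v)$ has $z$ outside its ball, and give that answer to the method. Later changes of $\varphi$ occur inside this ball, so the answer remains valid.

The method then names $x_k$. Let $\rho$ be the radius before the second splitting. Keep an alternative whose center is at distance at least $s\rho$ from $x_k$. Every point of its ball is at distance at least $(s-\theta)\rho\ge\theta\rho=\theta^{2k}\rho_0$ from $x_k$.

The nested balls shrink to a point $\bar x$, for which (ii) holds. The successive functions $\varphi$ are eventually unchanged near each point other than $\bar x$, and their Hessians are uniformly bounded. They therefore converge, with their gradients, to a $C^1$ function $\varphi$ that is strongly convex with modulus $M/2$ and satisfies $\varphi(\bar x)=0$ and $\nabla\varphi(\bar x)=-f(\bar x)$. Let $K=K_\varphi$. All answers given are valid for $K$, and $f(\bar x)+N_K(\bar x)\ni0$.

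*Strong regularity.* Inequality (21) holds on $K$ with $c=\bar x$. Hence $K\subset U$ and
$$\langle f(x),x-\bar x\rangle\ge b\|x-\bar x\|^2\quad\text{for all } x\in K.$$
Since $K$ is compact, the inclusion $f(x)+N_K(x)\ni w$ has a solution for every $w$. By the last inequality, each solution satisfies $\|x-\bar x\|\le\|w\|/b$. In particular, $\bar x$ is the only zero.

For small $w$, a solution must satisfy $\varphi(x)=0$ and $w=f(x)+t\nabla\varphi(x)$ with $t\ge1/2$. For two such triples $(w,x,t)$ and $(w',x',t')$, strong convexity gives
$$\langle w-w',x-x'\rangle\ge\big((t+t')\tfrac M4-b\big)\|x-x'\|^2\ge b\|x-x'\|^2 .$$
So $(f+N_K)^{-1}$ is single-valued and Lipschitz continuous near $0$, which proves (i). $\square$

Theorems 3.2 and 4.1 give a dichotomy at any point $x^\circ$ with $f(x^\circ)\ne0$. Suppose first that $Df(x^\circ)$ is positive definite on $f(x^\circ)^\perp$. Since $L\subset f(\bar x)^\perp$, condition (A1) then holds for every closed convex set $K$ and every solution $\bar x$ near $x^\circ$. Our method converges locally and superlinearly, with at most $\bar m+2$ queries per iteration. If instead $Df(x^\circ)$ has a negative direction in $f(x^\circ)^\perp$, no method with monotone subproblems is superlinear for all $K$. Only the case of a singular positive semidefinite form is left undecided.

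## 5 Applications

Consider first the problem of minimizing $J(x)$ over $x\in\mathbb R^n$ subject to $G(x)\in K$, where $K$ is the cone of positive semidefinite matrices or the cone of copositive matrices. Let $V$ be the set of vectors $\eta$ with $\eta^{\mathsf T}G(\bar x)\eta=0$, restricted to $\eta\ge0$ in the copositive case. In both cases the normal cone $N$ is generated by the matrices $-\eta\eta^{\mathsf T}$ with $\eta\in V$. Both cones are semialgebraic, so Theorems 3.2 and 3.3 give the following.

**Corollary 5.1** (semidefinite and copositive programs). *Let $J$ and $G$ have Lipschitz continuous second derivatives near $\bar x$, and let $(\bar x,\bar y)$ be a Karush-Kuhn-Tucker pair. Suppose that the Hessian of the Lagrangian at this pair is positive definite on*
$$\{h\mid \eta^{\mathsf T}(DG(\bar x)h)\eta=0\ \text{ for all }\eta\in V\}.$$
*Then the method, started as in Theorem 3.2, comes within distance $\varepsilon$ of $\bar x$ after solving $O(\log\log(1/\varepsilon))$ strongly convex subproblems.*

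We turn to control problems of the form

$$(22)\qquad \text{minimize } J(u)\ \text{ subject to }\ u_-\le u\le u_+\ \text{a.e.},\qquad S(u)(t)\le\beta(t)\ \text{ for all } t\in Q.$$

Here $u\in X=L^2$, the set $Q$ is compact, $\beta$ is continuous, and the bounds $u_-<u_+$ are constants, possibly infinite. The mapping $S$ takes values in a Hilbert space $W$ that maps continuously into $C(Q)$. We treat two standard models, each with $\nu>0$.

(a) *Ordinary differential equations.* The state solves $\dot\eta=F_0(\eta)+F_1(\eta)u$ on $[0,1]$, with $\eta(0)$ given, and
$$J(u)=\psi_0(\eta(1))+\int_0^1\psi_1(\eta)\,dt+\frac\nu2\|u\|^2 .$$
The constraint function is $S(u)=c(\eta(\cdot))\in W=H^1(0,1;\mathbb R^l)$, and $Q=[0,1]\times\{1,\dots,l\}$. The functions $F_0,F_1,\psi_0,\psi_1,c$ are $C^3$.

(b) *Elliptic equations.* The domain $\Omega\subset\mathbb R^n$, $n\le3$, is bounded and either convex or of class $C^{1,1}$. The control acts on an open subset $\Omega_0$. The state solves
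$$-\Delta\eta+F(\eta)=\mathbf 1_{\Omega_0}u\ \text{ in }\Omega,\qquad\eta=0\ \text{ on }\partial\Omega,$$
where $F$ is $C^2$ and nondecreasing. Here $J(u)=\frac12\|\eta-\eta_d\|_{L^2}^2+\frac\nu2\|u\|^2$, $S(u)=\eta\in W=H^2(\Omega)$, and $Q\subset\overline\Omega$.

In both models the implicit function theorem shows that $J$ and $S$ are $C^2$ near any feasible control. Problem (22) leads to (1) with
$$f=\nabla J,\qquad G(u)=(u,S(u)),\qquad K=U\times\{w\in W\mid w\le\beta\text{ on }Q\},$$
where $U$ is the set of controls satisfying the bounds. For a measure $\sigma$ on $Q$, let $\mathcal L(u,\sigma)=J(u)+\int_QS(u)\,d\sigma$.

**Corollary 5.2** (pointwise state constraints). *In model* (a) *or* (b), *let $\bar u$ be feasible, with contact set $Q_0=\{t\in Q\mid S(\bar u)(t)=\beta(t)\}$. Let $\bar\sigma$ be a finite nonnegative measure on $Q_0$ such that $-\nabla_u\mathcal L(\bar u,\bar\sigma)\in N_U(\bar u)$. Suppose that $\langle\nabla^2_{uu}\mathcal L(\bar u,\bar\sigma)h,h\rangle>0$ for every nonzero $h$ satisfying*

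$$(23)\qquad DS(\bar u)h=0\ \text{ on }Q_0,\qquad h_i=0\ \text{ a.e. where }\bar u_i\text{ is at a bound.}$$

*Then the conclusions of Theorem 3.2 hold at $\bar x=\bar u$, with $\bar y$ the multiplier determined by $\bar\sigma$. In particular, the controls converge locally and r-superlinearly in $L^2$, and each Newton step is the strongly convex linear-quadratic problem* (10).

**Proof.** Let $\bar y$ have the components $-\nabla_u\mathcal L(\bar u,\bar\sigma)$ and the Riesz representative of $\bar\sigma$ in $W$. Then $\bar y\in\Lambda$ and $\bar H=\nabla^2_{uu}\mathcal L(\bar u,\bar\sigma)$.

Evaluations at points of $Q_0$ define elements of $N$. So do the suitably signed indicator functions of measurable sets on which a control bound is active. Hence every $h\in L$ satisfies (23), and (A1) holds.

For (A2), let $h^i$ be unit vectors converging weakly to zero. The corresponding first variations $\eta^i$ of the state converge weakly to zero, in $H^1$ for model (a) and in $H^2$ for model (b). By compact embedding they converge uniformly. The second variations solve the linearized state equation with right sides bounded pointwise by
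$$C\big(|\eta^i|^2(1+|\bar u|)+|\eta^i||h^i|\big)\ \text{ in (a)},\qquad C|\eta^i|^2\ \text{ in (b)}.$$
These right sides tend to zero in $L^2$, so the second variations also tend to zero uniformly. Since $\bar\sigma$ is finite, $\langle\bar Hh^i,h^i\rangle\to\nu$. Thus (A2) holds, and Theorem 3.2 applies. $\square$

Corollary 5.2 places no restriction on the order of the state constraints or on the shape of the contact set. State and control constraints may be active together, and the measure $\bar\sigma$ need not be unique. The positivity required is implied by second-order sufficient conditions on the critical cone of the kind established in [6].

Some questions remain. The results are local and give r-rates rather than q-rates for the iterates. The numbers $\bar m$ and $\bar\delta$ come without quantitative bounds, and a practical version of Step 1 would presumably choose the vectors $a_j$ from directions of negative curvature. We have also not treated the borderline case in which $\bar H$ is only positive semidefinite on $L$.

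## References

[1] W. Alt, K. Malanowski, The Lagrange-Newton method for state constrained optimal control problems, Comput. Optim. Appl. **4** (1995) 217–239.

[2] C. Bao, C. Ding, F. Feng, J. Li, Stratification for nonlinear semidefinite programming, arXiv:2601.08362.

[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin 1998.

[4] J. F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. **29** (1994) 161–186.

[5] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. **24** (1967) 82–90.

[6] E. Casas, J. C. de los Reyes, F. Tröltzsch, Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints, SIAM J. Optim. **19** (2008) 616–643.

[7] E. Casas, M. Mateos, Quadratic convergence of an SQP method for some optimization problems with applications to control theory, arXiv:2505.22750.

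[8] G. Debreu, Definite and semidefinite quadratic forms, Econometrica **20** (1952) 295–300.

[9] M. Diehl, F. Jarre, C. H. Vogelbusch, Loss of superlinear convergence for an SQP-type method with conic constraints, SIAM J. Optim. **16** (2006) 1201–1210.

[10] A. L. Dontchev, R. T. Rockafellar, Convergence of inexact Newton methods for generalized equations, Math. Program. **139** (2013) 115–137.

[11] D. Drusvyatskiy, A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, Math. Oper. Res. **43** (2018) 919–948.

[12] F. Feng, C. Ding, X. Li, A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity, arXiv:2402.13814.

[13] D. Fernández, M. Solodov, Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, Math. Program. **125** (2010) 47–73.

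[14] N. I. M. Gould, On the convergence of a sequential penalty function method for constrained minimization, SIAM J. Numer. Anal. **26** (1989) 107–128.

[15] N. T. V. Hang, E. Sarabi, Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems, arXiv:2610.13741.

[16] A. F. Izmailov, M. V. Solodov, Newton-type methods for optimization problems without constraint qualifications, SIAM J. Optim. **15** (2004) 210–228.

[17] A. S. Lewis, C. Wylie, A simple Newton method for local nonsmooth optimization, arXiv:1907.11742.

[18] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, SIAM J. Control Optim. **15** (1977) 959–972.

[19] R. Mifflin, C. Sagastizábal, A VU-algorithm for convex minimization, Math. Program. **104** (2005) 583–608.

[20] A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi, Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity, arXiv:1910.06894.

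[21] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York 1983.

[22] A. Uihlein, W. Wollner, Stabilized SQP methods in Hilbert spaces, arXiv:2312.14801.

[23] S. J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, Comput. Optim. Appl. **11** (1998) 253–275.

[24] S. J. Wright, An algorithm for degenerate nonlinear programming with rapid local convergence, SIAM J. Optim. **15** (2005) 673–696.

[25] Y. Yamakawa, Local convergence analysis of stabilized sequential quadratic programming methods for optimization problems in Banach spaces, arXiv:2503.11998.

[26] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in *Contributions to Nonlinear Functional Analysis*, Academic Press, New York 1971, 237–424.
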